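# Private Mean Estimation with Unknown Covariance: A Polynomial-Time Gaussian Rate and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the mean of a $d$-dimensional Gaussian with unknown covariance $\Sigma$ can be estimated in polynomial time under pure $\varepsilon$-differential privacy. With unlimited time and $\|\Sigma\|=1$, privacy adds $\tilde O(d/(\varepsilon n))$ to the Euclidean error. We give a polynomial-time estimator for which it adds
$$\tilde O\left(\min\left\{\sqrt{\frac d{\varepsilon n}},\ \frac d{\varepsilon n}+\frac d{\varepsilon^{3/4}n^{7/8}}\right\}\right),$$
provided $n$ exceeds $d/\varepsilon$ by logarithmic factors. The estimator takes no bound on the mean or the covariance. Assuming a planted vector conjecture, which we support with a low-degree lower bound, we show that for $n\le\mathrm{poly}(d)$ no polynomial-time estimator improves its total error by a polynomial factor. This holds even if $\Sigma$ is known to within 10% and only constant success probability is required. Under the conjecture, therefore, the universal estimator of Dong and Yi has no efficient extension to high dimensions that is optimal for all parameters, and Gaussian mean estimation is computationally harder under pure than under approximate differential privacy.

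## 1 Introduction

Mean estimation is the basic problem of private statistics. Let $\mathcal P$ be a distribution over $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$, and let $\sigma^2=\|\Sigma\|$. Given $D=(X_1,\dots,X_n)\sim\mathcal P^n$, the empirical mean $\mu(D)$ has Euclidean error $O(\sigma\sqrt{d/n})$. We call this the *sampling error*. Computing $\mu(D)$ takes linear time and no knowledge of $\mathcal P$.

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$$
for all events $S$ and all datasets $D\sim D'$ that differ in one record. The case $\delta=0$ is *pure* DP, or $\varepsilon$-DP. We assume $0<\varepsilon\le1$. The error that a private estimator incurs beyond the sampling error is its *privacy term*.

For $d=1$, Dong and Yi [DY21] gave an efficient $\varepsilon$-DP estimator that needs no prior information on $\mathcal P$. Their first open problem is to extend it to high dimensions with the optimal privacy term, which is $\tilde O(\sigma d/(\varepsilon n))$ for Gaussians. They point out that this term was known only in exponential time [KSU20], while the polynomial-time estimator of [HKM22] obtains $\tilde O(\sigma\sqrt{d/(\varepsilon n)})$. Hopkins, Kamath, Majid and Narayanan [HKMN23] later obtained the optimal term in polynomial time when the covariance is *known*. A universal estimator does not have this information.

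In this paper we determine, conditionally and up to subpolynomial factors, the best polynomial-time error when the covariance is unknown. Throughout, let
$$\eta=\frac d{\varepsilon n},\qquad \psi=\min\left\{\sqrt\eta,\ \eta\left(1+(\varepsilon^2n)^{1/8}\right)\right\}.$$

| | Privacy | Covariance | Time | Privacy term |
|---|---|---|---|---|
| [KLSU19] | $(\varepsilon,\delta)$ | known upper bound | polynomial | $\eta$ |
| [KSU20] | pure | known upper bound | exponential | $\eta$ |
| [HKM22] | pure | known upper bound | polynomial | $\sqrt\eta$ |
| [HKMN23] | pure | known | polynomial | $\eta$ |
| This paper | pure | unknown | polynomial | $\psi$ |

*Table 1: Gaussian mean estimators for $\sigma=1$, with logarithmic factors omitted.*

### 1.1 Our Results and Comparison to Prior Work

#### 1.1.1 Statistical Mean Estimation

**Theorem 1.1** (Theorem 4.3, informal). *There is a polynomial-time $\varepsilon$-DP mechanism, with inputs $D$ and $\varepsilon$ only, such that for any Gaussian $\mathcal P$ with $\sigma>0$, if*
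$$n\ge\frac{Cd}\varepsilon\,\log n\cdot\log\left(n+\frac{\|\mu\|}\sigma+|\log\sigma|\right),\tag{1}$$
*then with probability $0.9$ its error is $O\big(\sigma\sqrt{d/n}+\sigma\psi\log^3n\big)$. For $n\le d^2$, the same holds for $O(\sigma)$-subgaussian $\mathcal P$.*

For $\varepsilon\le1/\sqrt n$, the high-privacy regime emphasized in [DY21], we have $\psi=O(\eta)$. The estimator is then optimal up to logarithmic factors, even among inefficient ones. It improves on [HKM22] whenever $\eta\ll1$ and $n\gg\eta^2d^2$. It does not privately learn the covariance, which would take $\Omega(d^2/\varepsilon)$ samples. Its running time is a large polynomial.

#### 1.1.2 Computational Lower Bound

Let $\mathcal G$ be the family of Gaussians with $\|\mu\|\le1$ and $0.9I\preceq\Sigma\preceq1.1I$.

**Theorem 1.2** (Theorem 5.3, informal). *Assume the planted vector conjecture (Conjecture 5.2), and let $d/\varepsilon\le n\le\mathrm{poly}(d)$. For every constant $\zeta>0$, no polynomial-time $\varepsilon$-DP mechanism has error $d^{-\zeta}(\sqrt{d/n}+\psi)$ with probability $2/3$ on every $\mathcal P\in\mathcal G$.*

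Under the conjecture, the sample complexity of reaching error $\alpha<1$ on $\mathcal G$ in polynomial time is thus
$$\frac d{\alpha^2}+\frac d{\varepsilon\alpha}+\min\left\{\frac d{\varepsilon\alpha^2},\ \frac{d^{8/7}}{\varepsilon^{6/7}\alpha^{8/7}}\right\},$$
up to $d^{o(1)}$ factors, for inverse-polynomial $\varepsilon$ and $\alpha$. The last term disappears if we allow exponential time or an inverse-polynomial $\delta$. For example, when $\varepsilon=\alpha=d^{-1/7}$, either relaxation needs about $d^{9/7}$ samples, whereas efficient pure DP needs about $d^{10/7}$.

The conjecture says that a small, noisy planted component cannot be detected efficiently below the threshold at which fourth moments reveal it. Mao and Wein [MW21] make the corresponding conjecture for a symmetric planted vector. We need an asymmetric one, so our assumption is not literally theirs. We prove it for low-degree polynomials (Theorem 5.4). The reduction itself (Theorem 5.1) is unconditional and applies to every mechanism.

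Georgiev and Hopkins [GH22] derive hardness from the fact that a private estimator with failure probability $\beta$ tolerates about $\log(1/\beta)/\varepsilon$ corruptions. At constant $\beta$, this is only $O(1/\varepsilon)$ corruptions. Our reduction uses $d/\varepsilon$ outliers at constant $\beta$. A random affine map hides the planted direction from the remaining points, and a packing argument in the style of [HT10] then shows that an $\varepsilon$-DP mechanism *must fail* on planted data. This failure distinguishes planted data from Gaussian data.

#### 1.1.3 Empirical Estimators

Theorem 1.1 rests on two estimators of $\mu(D)$. Both are private on all datasets.

The first is a game in which two players delete records at unit cost (Theorem 3.1). Its value is convex in the candidate mean and has sensitivity 2. Its error depends on a semidefinite bound for sums of few records, which we analyze in Lemma 4.1. That lemma follows the Schatten-norm approach of Diakonikolas, Hopkins, Pensia and Tiegel [DHPT25]. Their certificate loses a factor $d^\gamma$ and takes time $(nd)^{O(1/\gamma)}$. In the range we need, centering and decoupling give a logarithmic loss in fixed polynomial time.

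For $n>d^2$, this certificate is not strong enough. The second estimator (Theorem 3.2) uses the vanishing of the Gaussian fourth cumulant, which holds whatever the covariance is. It combines the idea of scoring nearby datasets from [HKMN23] with the use of fourth moments in robust Gaussian estimation [DKK+16, KMZ22].

### 1.2 Other Related Work

Hard instances that match three Gaussian moments underlie the lower bounds for robust estimation in [DKS19, DHPT25]. The latter paper also derives a tradeoff for approximate DP in Mahalanobis distance. Chen et al. [CDMM26] study computational gaps in private Bayesian estimation. Gaucher et al. [GLS+26] show that an unknown covariance obstructs dimension-free private estimation, which is an information-theoretic barrier. Scores based on deleting records appear in [FDY22, LRSS25] for real-valued functions.

### 1.3 Open Problems

It would be valuable to derive Conjecture 5.2 from a more established assumption. We also do not determine the polynomial-time rate for general subgaussian distributions when $n>d^2$, since their fourth cumulants need not vanish.

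### 1.4 Organization

Section 2 collects our tools. Section 3 gives the empirical estimators, and Section 4 applies them to i.i.d. samples. Section 5 proves the lower bound.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\ell=\log n$. The letters $C,c$ denote positive constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. Arithmetic on real inputs has unit cost.

Each call to an empirical estimator has a privacy budget $\varepsilon_0\le1$. We set
$$k=\lceil d\ell/\varepsilon_0\rceil$$
and assume $k\le n$.

### 2.2 Differential Privacy

We use post-processing, basic composition and group privacy. We also use the standard finite-domain median.

**Lemma 2.1** (see [DY21, Section 2.5]). *Given at least $\frac C\varepsilon\log(N/\beta)$ records from an interval of $N$ integers, an $\varepsilon$-DP mechanism returns an integer between the smallest and largest record with probability $1-\beta$. Its time is polynomial in the number of records and $\log N$.*

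The next lemma is an efficient form of the exponential mechanism.

**Lemma 2.2.** *Suppose each dataset $D$ determines a function $\pi_D=\sum_{t=1}^Ne^{-f_t}$ on $\mathbb B$, with $N\le n$. Suppose each $f_t$ is convex, $\mathrm{poly}(n)$-Lipschitz, and computable to $j$ bits in time $\mathrm{poly}(n,j)$. If $\pi_D\le e^{\varepsilon_0/4}\pi_{D'}$ for all $D\sim D'$, then there is a polynomial-time $\varepsilon_0$-DP mechanism $\mathtt{Sample}(\pi_D)$ with the following property.*

*Let $\mu(D)\in\mathbb B$, $L\ge1$, and $\rho(\theta)=n\|\theta-\mu(D)\|/L$. If*
$$c\rho(\theta)-Ck\le-\frac1{\varepsilon_0}\log\pi_D(\theta)\le C(\rho(\theta)+k)\quad\text{on }\mathbb B,\tag{2}$$
*then the output is within $O(kL/n)$ of $\mu(D)$ with probability $1-O(1/n)$.*

*Proof.* First consider an exact sample from the density proportional to $\pi_D$. It is $\varepsilon_0/2$-DP. The set $\mu(D)+(\mathbb B-\mu(D))/n$ occupies a fraction $n^{-d}\ge e^{-\varepsilon_0k}$ of $\mathbb B$, and $\rho\le2$ on it. By (2), $\Pr[\rho>C'k]\le1/n$ for large enough $C'$. Round the sample to the grid $\Gamma=(n^{-2}\mathbb Z)^d\cap2\mathbb B$, which moves it by at most $1/n$. Let $q_D$ be the resulting law.

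The Metropolis walk of [AK91] (see also [BST14]) samples from each $e^{-f_t}$ within total variation $\gamma$. It also estimates each integral within a factor $e^{\pm\xi}$ with probability $1-\gamma$. Both tasks take time $\mathrm{poly}(n,1/\xi,\log(1/\gamma))$, and exponentially small evaluation errors are absorbed in $\gamma$ and $\xi$. Choose $t$ according to the estimated integrals, sample, and round. The resulting law lies between $e^{-2\xi}q_D-2n\gamma$ and $e^{2\xi}q_D+2n\gamma$.

Finally, with probability $1/n$, output a uniform point of $\Gamma$ instead. Take $\xi=\varepsilon_0/(8n)$ and $\gamma=\xi/(2n^2|\Gamma|)$. The output law is then within a factor $e^{\pm2\xi}$ of $(1-1/n)q_D+1/(n|\Gamma|)$. Both claims follow. ∎

### 2.3 Pseudo-expectations

A *pseudo-expectation* $\tilde{\mathsf E}$ is a linear functional on polynomials of degree at most 6 in $b_1,\dots,b_n$, taken modulo $b_i^2=b_i$, such that $\tilde{\mathsf E}1=1$ and $\tilde{\mathsf E}p^2\ge0$ whenever $\deg p\le3$. Every distribution on $\{0,1\}^n$ defines one.

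For vectors $p$ of polynomials of degree at most 3, the Cauchy–Schwarz inequality holds, and $\tilde{\mathsf E}\,p^\top Ap\le\|A\|\,\tilde{\mathsf E}\|p\|^2$. Also, $\tilde{\mathsf E}b_ib_j\ge0$ and $0\le\tilde{\mathsf E}b_i\le1$.

**Lemma 2.3.** *On matrices $M$ whose entries are affine in $b$, the quantity $|M|_4=(\tilde{\mathsf E}\|MM^\top\|_F^2)^{1/4}$ is a seminorm, and $|M^\top|_4=|M|_4$.*

*Proof.* The second claim follows from cyclicity of the trace. By Cauchy–Schwarz,
$$\tilde{\mathsf E}\|M_1M_2^\top\|_F^2=\tilde{\mathsf E}\langle M_1^\top M_1,M_2^\top M_2\rangle\le|M_1|_4^2|M_2|_4^2.$$
Expand $(M_1+M_2)(M_1+M_2)^\top$ and use the triangle inequality for $(\tilde{\mathsf E}\|\cdot\|_F^2)^{1/2}$. This gives $|M_1+M_2|_4^2\le(|M_1|_4+|M_2|_4)^2$. ∎

Let $r=\sum_ib_i$. For an integer $t\ge1$, let $\mathcal S_t$ be the set of pseudo-expectations with $\tilde{\mathsf E}r^4\le t^4$. Its members satisfy $\tilde{\mathsf E}r\le t$ and $\tilde{\mathsf E}r^2\le t^2$. Lemma 2.3 for scalars gives two further facts:

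- $\mathcal S_t=\mathcal S_n$ for $t\ge n$.
- Substituting $b_j=1$ maps $\mathcal S_t$ into $\mathcal S_{t+1}$, since it replaces $r$ by $r+(1-b_j)$.

### 2.4 Inequalities

All matrix dimensions below are at most $\mathrm{poly}(n)$.

**Lemma 2.4** (Noncommutative Khintchine; see [Tro15, Chapter 4]). *For independent standard Gaussians $g_s$ and fixed matrices $A_s$,*
$$\mathsf E\Big\|\sum_sg_sA_s\Big\|\lesssim\sqrt\ell\,\max\Big\{\Big\|\sum_se_s\otimes A_s\Big\|,\Big\|\sum_se_s^\top\otimes A_s\Big\|\Big\}.$$

**Lemma 2.5** ([Rud99]). *For i.i.d. vectors with $\mathsf Ef_if_i^\top=I$, we have $\mathsf E\|\frac1n\sum_{i\le n}f_if_i^\top-I\|\lesssim\sqrt\kappa+\kappa$, where $\kappa=\frac\ell n\mathsf E\max_i\|f_i\|^2$.*

A random vector is *$K$-subgaussian* if each centered marginal in a unit direction has $\psi_2$-norm at most $K$.

**Lemma 2.6** (Talagrand's comparison; see [Ver18, Section 8.6]). *If $X$ is centered and $K$-subgaussian, and $g$ is a standard Gaussian of the same dimension, then $\mathsf EN(X)\lesssim K\,\mathsf EN(g)$ for every seminorm $N$.*

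**Lemma 2.7** (see [Ver18]). *A $d\times m$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt m+x$ with probability $1-e^{-x^2/2}$. The second-moment matrix of $m\ge d+x$ i.i.d. centered $K$-subgaussian vectors is within $CK^2\sqrt{(d+x)/m}$ of its expectation with probability $1-2e^{-x}$.*

## 3 Problems in the Empirical Setting

Both estimators take a parameter $1\le L\le\mathrm{poly}(n)$. They first project each record onto $n^2\mathbb B$, so we assume $\|X_i\|\le n^2$ throughout this section.

### 3.1 Mean Estimation by a Deletion Game

Define the *certified resilience* of $D$ as
$$\mathrm{Res}(D)=\max_{1\le t\le n}\ \max_{\tilde{\mathsf E}\in\mathcal S_t}\frac{(\tilde{\mathsf E}\|\sum_ib_iX_i\|^2)^{1/2}}{t+k}.$$
This is a seminorm in $(X_1,\dots,X_n)$. Shifting all records by $m$ changes it by at most $\|m\|$.

To score a candidate $\theta$, one player deletes records to bring their sum close to $n\theta$. The other then deletes records to move the sum away:
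$$\phi_D(\theta)=\min_{y\in[0,1]^n}\ \max_{\substack{1\le t\le n\\ \tilde{\mathsf E}\in\mathcal S_t}}\left\{\|y\|_1-t+\frac1L\Big(\tilde{\mathsf E}\Big\|n\theta-\sum_i(1-b_i)(1-y_i)X_i\Big\|^2\Big)^{1/2}\right\}.$$
The mechanism $\mathtt{GameMean}(D,L)$ returns $\mathtt{Sample}(e^{-\varepsilon_0\phi_D/8})$.

**Theorem 3.1.** *$\mathtt{GameMean}$ is $\varepsilon_0$-DP and runs in polynomial time. If $\mu(D)\in\mathbb B$ and $\mathrm{Res}(D)\le L$, then with probability $1-O(1/n)$ its output is within $O(kL/n)$ of $\mu(D)$.*

*Proof.* We verify the conditions of Lemma 2.2.

*Computation.* For fixed $(t,\tilde{\mathsf E})$, the payoff is jointly convex and $\mathrm{poly}(n)$-Lipschitz in $(\theta,y)$. Hence $\phi_D$ is convex and $\mathrm{poly}(n)$-Lipschitz. For each $t$, the inner maximum is obtained from a semidefinite program over $\mathcal S_t$. This set is polynomially bounded. It contains a ball of inverse-polynomial radius around the moments of independent $\mathrm{Bernoulli}(1/(100n))$ variables. The ellipsoid method [GLS88] therefore computes the inner maximum, and then the outer minimum, to the required precision.

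*Privacy.* Let $D,D'$ differ in record $j$. Let $y$ be optimal for $D$, and obtain $y'$ by setting $y_j=1$. Consider any response $(t,\tilde{\mathsf E})$ to $y'$ on $D'$. Substituting $b_j=1$ gives a response to $y$ on $D$ with budget at most $t+1$. Record $j$ is absent from both sums, so the two norm terms agree. Thus $\phi_{D'}\le\phi_D+2$.

*Utility.* Taking $y=0$ and using the triangle inequality gives $\phi_D\le\rho+k$. For the other direction, the bound
$$\Big\|\sum_iy_iX_i\Big\|\le L(\|y\|_1+k)$$
holds for Boolean $y$ by the definition of $\mathrm{Res}$. It extends to $[0,1]^n$ by convexity. The response $t=1$, $b=0$ now gives $\phi_D\ge\rho-k-1$. So (2) holds. ∎

### 3.2 Mean Estimation by Fourth Moments

For a quartic form $q$ on $\mathbb R^d$, let $\|q\|_*$ be the least operator norm of a matrix $Z$ with $q(v)=(v\otimes v)^\top Z(v\otimes v)$. This is a norm, it is computable by semidefinite programming, and it bounds $|q(v)|$ on the unit sphere. Put
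$$q_D(v)=\frac1n\sum_i\langle X_i,v\rangle^4-3\Big(\frac1n\sum_i\langle X_i,v\rangle^2\Big)^2.$$
We call $D$ *$L$-regular* if, for all unit $v$ and all $y\in[0,1]^n$,
$$n\|q_D\|_*\le kL^4\qquad\text{and}\qquad\sum_iy_i\langle X_i,v\rangle^4\le L^4(\|y\|_1+k).\tag{3}$$

The estimator removes about $t$ records and replaces them by virtual ones, which are described only through their moments. A *$t$-edit* consists of:

- a random vector $b\in\mathbb R^n$ and a random symmetric $d\times d$ matrix $V$, jointly distributed with finite second moments;
- a vector $u\in\mathbb R^d$;
- a quadratic form $W$ on symmetric $d\times d$ matrices.

Writing $y_i=\mathsf Eb_i$, we require, for all $i,j$, all vectors $v$ and all symmetric $H$,
$$\mathsf Eb_i^2=y_i,\qquad\mathsf Eb_ib_j\ge0,\qquad\sum_j\mathsf Eb_ib_j\le ty_i,\qquad\sum_iy_i\le t,\tag{4}$$
$$\langle u,v\rangle^2\le t\,\mathsf E[v^\top Vv],\qquad\mathsf E\langle V,H\rangle^2\le tW(H),\qquad\operatorname{tr}W\le tn^8.\tag{5}$$
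Note that (4) implies $y\in[0,1]^n$. The edited sum and quartic form are
$$S=\sum_i(1-y_i)X_i+u,$$
$$q(v)=\frac1n\Big(\sum_i(1-y_i)\langle X_i,v\rangle^4+W(vv^\top)\Big)-\frac3{n^2}\,\mathsf E\Big(\sum_i(1-b_i)\langle X_i,v\rangle^2+v^\top Vv\Big)^2.$$
For integers $2\le t<n/24$, define
$$\phi_{D,t}(\theta)=t+\min_{t\text{-edits}}\left\{\frac{\|n\theta-S\|}L+\frac{n\|q\|_*}{L^4}\right\}.$$
For $t\ge n/24$, let $\phi_{D,t}\equiv t$. The mechanism $\mathtt{MomentMean}(D,L)$ returns $\mathtt{Sample}(\pi_D)$ with
$$\pi_D=\sum_{t\ge2}e^{-\varepsilon_0\phi_{D,t}/4}.$$
The terms with $t\ge n/24$ add up to a single constant.

**Theorem 3.2.** *Let $n>48$. $\mathtt{MomentMean}$ is $\varepsilon_0$-DP and runs in polynomial time. If $\mu(D)\in\mathbb B$ and $D$ is $L$-regular, then with probability $1-O(1/n)$ its output is within $O(kL/n)$ of $\mu(D)$.*

*Proof.* We again use Lemma 2.2.

*Computation.* Only $u$, $W$ and the second-moment matrix of $(1,b,V)$ matter. Every positive semidefinite matrix with first entry 1 is such a moment matrix. In these variables, (4) and (5) are semidefinite constraints, and $S,q$ are affine. Thus $\phi_{D,t}$ is convex and $n$-Lipschitz.

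The feasible set is polynomially bounded. Within its affine hull, it contains a ball of inverse-polynomial radius. For its center, take independent $b_i\sim\mathrm{Bernoulli}(1/(2n))$, let $V$ be $I$ plus an independent standard Gaussian symmetric matrix, and put $u=0$ and $W(H)=(d+1)\|H\|_F^2$. So the ellipsoid method applies.

*Privacy.* Let $D,D'$ differ in record $j$, and let $X_j$ be its value in $D$. Given a $t$-edit, make what remains of this record virtual. That is, set $b'_j=1$, keep the other $b_i$, and put
$$u'=u+(1-y_j)X_j,\qquad V'=V+(1-b_j)X_jX_j^\top,$$
$$W'(H)=W(H)+(1-y_j)(X_j^\top HX_j)^2.$$

Condition (4) holds with $t+1$. Indeed, the row sum for $i\ne j$ grows by at most $y_i$, and the row sum for $j$ is $\sum_iy'_i\le t+1$. Condition (5) holds with $t+1$ by the inequality $(x+z)^2\le(t+1)(x^2/t+z^2)$, together with
$$(1-y_j)^2\le\mathsf E(1-b_j)^2=1-y_j\qquad\text{and}\qquad\|X_j\|^4\le n^8.$$

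The new edit of $D'$ has the same $S$ and $q$ as the old edit of $D$. Hence $\phi_{D',t+1}\le\phi_{D,t}+1$. This also holds when $t+1\ge n/24$, because $\phi_{D,t}\ge t$. Summing over $t$ gives $\pi_D\le e^{\varepsilon_0/4}\pi_{D'}$.

*Utility.* The zero edit gives $\phi_{D,2}\le\rho+k+2$, which proves the upper bound in (2).

For the lower bound, fix a $t$-edit with $t<n/24$ and a unit vector $v$. Write
$$z_i=\langle X_i,v\rangle,\qquad s=\frac1n\sum_iz_i^2,\qquad e=\sum_iy_iz_i^4,$$
$$A=v^\top Vv,\qquad B=\sum_ib_iz_i^2,\qquad\omega=W(vv^\top).$$
Expanding the square in $q$ gives
$$n\big(q(v)-q_D(v)\big)=\omega-e-6s\,\mathsf E(A-B)-\frac3n\mathsf E(A-B)^2.$$
By (3), $e\le L^4(t+k)$. Taking all weights equal to 1 in (3) gives $s\le2L^2$. By (5), $\mathsf EA^2\le t\omega$. By (4), $\mathsf EB\ge0$ and
$$\mathsf EB^2\le\sum_{i,j}\mathsf E[b_ib_j]\,\frac{z_i^4+z_j^4}2\le te.$$
Therefore
$$\omega\le n\|q\|_*+kL^4+e+12L^2\sqrt{t\omega}+\frac{6t}n(\omega+e).$$
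Since $6t/n\le1/4$ and $12L^2\sqrt{t\omega}\le\omega/2+72tL^4$, we obtain $\omega\lesssim n\|q\|_*+L^4(t+k)$.

By (5), $\langle u,v\rangle^4\le t^3\omega$. By Hölder's inequality, $(\sum_iy_iz_i)^4\le t^3e$. As $v$ was arbitrary,
$$\|S-n\mu(D)\|\lesssim L\left(t+k+\frac{n\|q\|_*}{L^4}\right).$$
Thus $\rho\lesssim\phi_{D,t}+k$. The same holds for $t\ge n/24$, since $\rho\le2n$ on $\mathbb B$. Summing over $t$ costs a factor $O(n+1/\varepsilon_0)\le e^{C\varepsilon_0k}$, so the lower bound in (2) follows. ∎

## 4 Statistical Mean Estimation

### 4.1 Resilience of Subgaussian Samples

**Lemma 4.1.** *Let $D$ consist of $n$ independent, centered, $O(1)$-subgaussian vectors. Then $\mathsf E\,\mathrm{Res}(D)\lesssim\sqrt{n/k}$. If $n\le d^2$, then also*
$$\mathsf E\,\mathrm{Res}(D)\lesssim1+\sqrt\ell\,(nd^2/k^2)^{1/8}.$$

*Proof.* The concatenated records form an $O(1)$-subgaussian vector, and $\mathrm{Res}$ is a seminorm. By Lemma 2.6, we may assume that the records are standard Gaussians $g_i$. This use of Talagrand's theorem follows [DHPT24].

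Let $s=\sum_ib_ig_i$ and $\tilde{\mathsf E}\in\mathcal S_t$. Then $\tilde{\mathsf E}\|s\|^2\le t\,\|[g_1\cdots g_n]\|^2$, and Lemma 2.7 gives the first claim. Assume now that $n\le d^2$.

*Step 1: passing to a matrix.* Let $M=\sum_ib_i(g_ig_i^\top-I)$ and $c_i=\langle g_i,s\rangle$. Modulo $b_i^2=b_i$,
$$r\,s^\top Ms+r^2\|s\|^2-\|s\|^4=r\sum_ib_ic_i^2-\Big(\sum_ib_ic_i\Big)^2=\frac12\sum_{i,j}\big(b_ib_j(c_i-c_j)\big)^2.$$
Put $x=(\tilde{\mathsf E}\|s\|^4)^{1/2}$. By Cauchy–Schwarz,
$$\tilde{\mathsf E}\,r^2\|s\|^2\le t^2x,\qquad\tilde{\mathsf E}\|Ms\|^2=\tilde{\mathsf E}\langle M^2,ss^\top\rangle\le|M|_4^2\,x.$$
Hence $\tilde{\mathsf E}\langle rs,Ms\rangle\le t|M|_4\,x$. The identity above now yields
$$\tilde{\mathsf E}\|s\|^2\le x\le t^2+t|M|_4.\tag{6}$$

*Step 2: decoupling.* By Lemma 2.3,
$$\mathcal N\big((A_i)_i\big)=\max_t\max_{\tilde{\mathsf E}\in\mathcal S_t}(t+d)^{-1/2}\Big|\sum_ib_iA_i\Big|_4$$
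is a seminorm that is invariant under transposition. Let $g'_i$ be independent copies of $g_i$, and put $u_i=(g_i+g'_i)/\sqrt2$ and $w_i=(g_i-g'_i)/\sqrt2$. These are independent standard Gaussians, and
$$g_ig_i^\top-g'_i{g'_i}^\top=u_iw_i^\top+w_iu_i^\top.$$
By Jensen's inequality,
$$\mathsf E\,\mathcal N\big((g_ig_i^\top-I)_i\big)\le2\,\mathsf E\,\mathcal N\big((u_iw_i^\top)_i\big).\tag{7}$$

*Step 3: repeated indices.* Let $G,H$ be the Gram matrices of $(u_i)$ and $(w_i)$, and let $G^\circ,H^\circ$ be their off-diagonal parts. Let $\Lambda\ge1$ be the least number such that
$$G_{ii},H_{ii}\le\Lambda d,\qquad(G^\circ_{ij})^2,(H^\circ_{ij})^2\le\Lambda d,\qquad\|G^\circ\|\le\Lambda n.$$
Since $d\le n\le d^2$, Gaussian tail bounds give $\mathsf E\Lambda^4\lesssim\ell^4$.

For $F=\sum_ib_iu_iw_i^\top$, write $FF^\top=P+Q$ with
$$P=\sum_ib_iH_{ii}u_iu_i^\top,\qquad Q=\sum_{i,j}b_ib_jH^\circ_{ij}u_iu_j^\top.$$
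As $\tilde{\mathsf E}b_ib_j\ge0$,
$$\tilde{\mathsf E}\|P\|_F^2=\sum_{i,j}\tilde{\mathsf E}[b_ib_j]H_{ii}H_{jj}G_{ij}^2\le\Lambda^4(td^4+t^2d^3).$$
Next,
$$\|Q\|_F^2=\sum_{i,j,i',j'}b_ib_jb_{i'}b_{j'}\,G_{ij}H^\circ_{ji'}G_{i'j'}H^\circ_{j'i}.$$
We bound the pseudo-expectation of each part of this sum.

- The terms with $i=j$ and $i'=j'$ contribute at most $\Lambda^3d^3t^2$.
- The terms with $i=j$ and $i'\ne j'$ sum to $\sum_iG_{ii}\,p_i^\top G^\circ p_i$, where $p_i=(b_ib_jH^\circ_{ij})_j$. They contribute at most $\Lambda^3nd^2t^2$. The case $i\ne j$, $i'=j'$ is symmetric.
- Among the remaining terms, those with $i=i'$ sum to $\sum_i(\sum_jb_ib_jG^\circ_{ij}H^\circ_{ij})^2$. By Cauchy–Schwarz, they contribute at most $\Lambda^2nd^2t^2$. The case $j=j'$ is symmetric. Terms with both equalities have nonnegative pseudo-expectation, so counting them twice preserves the upper bound.
- The terms with four distinct indices sum to $(b\otimes b)^\top K(b\otimes b)$. Here $K_{(i,i'),(j,j')}=G_{ij}H_{ji'}G_{i'j'}H_{j'i}$ for distinct indices, and all other entries are zero. They contribute at most $\|K\|t^2$.

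Altogether,
$$\mathcal N\big((u_iw_i^\top)_i\big)^4\lesssim\Lambda^4nd^2+\|K\|.\tag{8}$$

*Step 4: distinct indices.* We show $\mathsf E\|K\|\lesssim\ell^4nd^2$ by the iterated Khintchine method (see [BLNH25]).

Assign each record to one of four classes uniformly at random. Keep only the entries of $K$ for which $i,j,i',j'$ lie in classes $1,2,3,4$, respectively. The average of the restricted matrices is $4^{-4}K$, so it suffices to treat one fixed assignment. The restricted entries are
$$\sum_{a_1,\dots,a_4\le d}u_{ia_1}u_{ja_1}\;w_{ja_2}w_{i'a_2}\;u_{i'a_3}u_{j'a_3}\;w_{j'a_4}w_{ia_4}.$$
The eight factors come from eight independent Gaussian matrices. They correspond to the edges of the cycle $i,a_1,j,a_2,i',a_3,j',a_4$.

Apply Lemma 2.4 to these matrices in turn. Each application removes one factor and appends its two indices either to the row label or to the column label. At a total cost of $O(\ell^4)$, we are left with $2^8$ deterministic matrices.

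After zero rows and columns are removed, each of these is a tensor product over the eight indices. Call an index *shared* if it occurs in both labels. A shared index contributes an identity matrix. Any other index contributes an all-ones row or column. Give record indices weight $n$ and coordinate indices weight $d$. The squared norm is then at most $n^4d^4$ divided by the product of the weights of the shared indices.

The cycle consists of four two-edge paths, each joining one of the row indices $i,i'$ to one of the column indices $j,j'$. Both ends of an edge are appended to the same label, so every such path contains a shared index. A record index lies on two paths. A coordinate index lies on one and has weight $d\ge\sqrt n$. The product of the shared weights is therefore at least $n^2$, and the norm is at most $nd^2$.

Finally, (7) and (8) give $\mathsf E\,\mathcal N((g_ig_i^\top-I)_i)\lesssim\ell(nd^2)^{1/4}$. Since $k\ge d$, inequality (6) gives
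$$\mathrm{Res}(D)^2\le1+k^{-1/2}\,\mathcal N\big((g_ig_i^\top-I)_i\big).$$
Taking expectations completes the proof. ∎

### 4.2 Regularity of Gaussian Samples

For sufficiently large constants, define
$$L_1=C\sqrt{n/k},\qquad L_2=C\ell^{3/4}\left(1+(nd^2/k^2)^{1/8}\right).$$

**Lemma 4.2.** *Let $n\ge d^2$, and let $g_1,\dots,g_n$ be independent standard Gaussians. With probability $0.98$, the dataset $(m+Ag_i)_i$ is $L_2$-regular simultaneously for all $\|A\|\le1$ and all $\|m\|=O(\sqrt{k/n})$.*

*Proof.* Let $p_j(v)=\frac1n\sum_i\langle g_i,v\rangle^j$ and $\tau=\ell^3d/\sqrt n$. Define
$$e_2=p_2-\|v\|^2,\qquad e_3=p_3-\|v\|^2p_1,\qquad e_4=p_4-2\|v\|^2p_2-\|v\|^4.$$
The vectors $f_i=(g_i,(g_ig_i^\top-I)/\sqrt2)$ are isotropic in the direct sum of $\mathbb R^d$ and the symmetric matrices. They satisfy $\mathsf E\max_i\|f_i\|^2\lesssim d^2\ell^2$. Up to constant factors, two blocks of $\frac1n\sum_if_if_i^\top-I$ represent $e_3$ and $e_4$.

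By Lemmas 2.5 and 2.7, the following hold with probability $0.99$. The forms $e_3$ and $e_4$ are represented by a $d\times d^2$ matrix and a $d^2\times d^2$ matrix, both of norm $O(\tau)$. The forms $p_1$ and $e_2$ are represented by a vector and a matrix of norm $O(\sqrt{d/n})$.

Write $z=\langle m,v\rangle$ and evaluate each $p_j$ at $A^\top v$. Then
$$q_D(v)=(p_4-3p_2^2)+4z(p_3-3p_1p_2)-12z^2p_1^2-8z^3p_1-2z^4.$$
As polynomials,
$$p_4-3p_2^2=e_4-4\|v\|^2e_2-3e_2^2,\qquad p_3-3p_1p_2=e_3-p_1(2\|v\|^2+3e_2).$$
Products of forms are represented by Kronecker products, and substituting $A^\top v$ does not increase norms. Hence
$$\|q_D\|_*\lesssim\tau+\|m\|^4\lesssim\tau+k/n,$$
which gives the first condition in (3).

For the second, Lemma 2.7 and a union bound show that, with probability $0.99$, for every $j$, any $j$ of the $g_i$ form a matrix of norm $O(\sqrt{d+j\ell})$. So for every $\|v\|\le1$, the $j$-th largest value of $\langle g_i,v\rangle^2$ is $O(d/j+\ell)$. It follows that
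$$\sum_iy_i\langle m+Ag_i,v\rangle^4\lesssim d^2+\ell^2\|y\|_1.$$
This suffices because $kL_2^4\ge Cd\sqrt n\ge Cd^2$ and $L_2^4\ge C\ell^2$. ∎

### 4.3 General Algorithm and Error Analysis

As in [DY21], we first find a scale and a rough location. We then shrink the search region and apply one of the empirical estimators. Set $\varepsilon_0=c\varepsilon/\ell$, so that $k=\Theta(d\ell^2/\varepsilon)$. Let $\mathcal X$ be the integers of absolute value at most $2^{c\varepsilon n/(d\ell)}$. All inputs to the private median are clipped to $\mathcal X$.

> **Algorithm 1:** $\mathtt{EstimateMean}(D,\varepsilon)$
>
> 1. Form as many disjoint blocks of $2h$ records as possible, where $h=\lceil C(d+\ell)\rceil$. In each block, let $Z$ be the matrix of differences of $h$ disjoint pairs, and compute $\lceil\log_2(\|Z\|/\sqrt h)\rceil$. Let $j$ be a private median of these values, with budget $\varepsilon/4$. Divide all records by $\tilde\sigma=2^j$.
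> 2. For each coordinate, take a private median of the rounded entries, with budget $\varepsilon/(4d)$. Call the resulting vector $\theta$, and set $R=n$.
> 3. While $R>C\sqrt{k/n}$, set $\theta\gets\theta+R\cdot\mathtt{GameMean}((D-\theta)/R,\ 1+2L_1/R)$, and then halve $R$.
> 4. If $L_2<L_1$ and $n\le d^2$, set $\theta\gets\theta+\mathtt{GameMean}(D-\theta,L_2)$.
> 5. If $L_2<L_1$ and $n>d^2$, set $\theta\gets\theta+\mathtt{MomentMean}(D-\theta,L_2)$.
> 6. Return $\tilde\mu=\tilde\sigma\theta$.

There are $O(\ell)$ calls to the empirical estimators. By composition, the algorithm is $\varepsilon$-DP on all datasets. It runs in polynomial time.

**Theorem 4.3.** *Let $\sigma>0$ and assume (1). Suppose that $\mathcal P$ is Gaussian, or that $n\le d^2$ and $\mathcal P$ is $K\sigma$-subgaussian for a fixed constant $K$, on which the other constants may depend. With probability at least $0.9$, $\mathtt{EstimateMean}$ returns $\tilde\mu$ such that*
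$$\|\tilde\mu-\mu\|=O\left(\sqrt{\frac{\operatorname{tr}\Sigma}n}+\sigma\psi\log^3n\right).$$

*Proof.* By Lemma 2.7, with probability $1-O(1/n)$ every block satisfies $\sigma\le\|Z\|/\sqrt h\le2\sigma$. With the same probability, every coordinate of every $X_i-\mu$ is $O(\sigma\sqrt\ell)$. On these events, (1) ensures that no input to a median is clipped and that Lemma 2.1 applies. So with probability $1-O(1/n)$, we have $\sigma\le\tilde\sigma\le4\sigma$, and Step 2 ends with
$$\|\theta-\mu(D)\|\le C\sqrt{d\ell}\le n.$$
From here on we measure lengths in units of $\tilde\sigma$.

By Markov's inequality, with probability $0.97$ the bounds of Lemma 4.1 hold for $D-\mu$, up to constants, and $\|\mu(D)-\mu\|\lesssim\sqrt{\operatorname{tr}\Sigma/n}$. In particular, $\mathrm{Res}(D-\mu)\le L_1$ and $\|\mu(D)-\mu\|\le1$. If $n>d^2$, we also assume the event of Lemma 4.2. These events concern only the sample, so the dependence of $\theta$ and $\tilde\sigma$ on $D$ causes no difficulty.

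We claim that Step 3 maintains $\|\theta-\mu(D)\|\le R$. If this holds before an iteration, then the empirical mean of $(D-\theta)/R$ lies in $\mathbb B$, and
$$\mathrm{Res}\big((D-\theta)/R\big)\le\frac{L_1+1+R}R\le1+\frac{2L_1}R.$$
Since $R\ge n^{-1/2}$, all rescaled records lie in $n^2\mathbb B$. By Theorem 3.1, the new error is
$$O\left(\frac kn(R+2L_1)\right)\le\frac R2.$$
Here we used $n\ge Ck$, which follows from (1), and took the constant in the stopping rule large enough.

Step 3 therefore ends with $\theta$ within $O(\sqrt{k/n})=O(kL_1/n)$ of both $\mu(D)$ and $\mu$. In particular, $\mu(D-\theta)\in\mathbb B$.

If Step 4 runs, Lemma 4.1 gives $\mathrm{Res}(D-\theta)\le L_2$. If Step 5 runs, Lemma 4.2 shows that $D-\theta$ is $L_2$-regular. By Theorems 3.1 and 3.2, in every case the final distance to $\mu(D)$ is
$$O\left(\frac kn\min\{L_1,L_2\}\right)=O(\psi\ell^3),$$
because $k/n=\Theta(\eta\ell^2)$ and $nd^2/k^2\le\varepsilon^2n$. The total failure probability is at most $0.05+O(\ell/n)\le0.1$. Adding the sampling error and rescaling proves the theorem. ∎

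## 5 Computational Lower Bound

### 5.1 The Reduction

Let $Y$ be a real random variable with mean $a$ and variance $\gamma<1$. The *planted vector problem* for $Y$ is to distinguish between two distributions of $(x_1,\dots,x_n)$.

- **Null.** The $x_i$ are independent standard Gaussians in $\mathbb R^d$.
- **Planted.** Draw a uniform unit vector $v$, and put $R_v=(I-\gamma vv^\top)^{1/2}$. Set $x_i=R_vg_i+(Y_i-a)v$, where the $g_i$ are standard Gaussians, the $Y_i$ are copies of $Y$, and all are independent.

In both cases, each record has mean $0$ and covariance $I$, even conditionally on $v$.

**Theorem 5.1.** *Suppose $\Pr[Y\ne0]\le\eta$, $0<|a|\le1/100$ and $\gamma\le1/100$. Let $\mathcal M$ be an $\varepsilon$-DP mechanism that has error at most $\alpha=c|a|$ with probability at least $p$ on every $\mathcal P\in\mathcal G$, where $c$ is a small universal constant. Then a polynomial-time test making one call to $\mathcal M$ accepts the null distribution with probability at least $p-e^{-\Omega(d)}$, and the planted distribution with probability $e^{-\Omega(d)}$.*

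*Proof.* Let $\xi=1/100$. The test draws a matrix $A$ and a vector $\mu$ such that all entries of $A-I$ and $\mu$ are independent $N(0,\xi^2/d)$. It forms $D=(Ax_i+\mu)_i$ and accepts if $\|\mathcal M(D)-\mu\|\le\alpha$.

With probability $1-e^{-\Omega(d)}$,
$$\|A-I\|\le3\xi\qquad\text{and}\qquad\|\mu\|\le2\xi.\tag{9}$$
In that case $N(\mu,AA^\top)\in\mathcal G$, which proves the claim for the null distribution.

In the planted case, put $B=AR_v$ and $\nu=\mu-aAv$. The records of $D$ are $Bg_i+\nu+Y_iAv$. Let $D_0=(Bg_i+\nu)_i$. By Chernoff's inequality, $D$ and $D_0$ differ in at most $2\eta n=2d/\varepsilon$ records, except with probability $e^{-\Omega(d)}$. Also, (9) implies the event
$$\mathcal F=\{\|B-I\|\le4\xi,\ \|\nu\|\le4\xi\}.$$
Apply group privacy conditionally on everything except the coins of $\mathcal M$. This gives
$$\Pr[\text{accept}]\le e^{-\Omega(d)}+e^{2d}\Pr\left[\mathcal F,\ \Big\|\mathcal M(D_0)-\nu-\frac{aBv}{\sqrt{1-\gamma}}\Big\|\le\alpha\right].\tag{10}$$

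We now show that $(B,\nu)$ hides $v$. Let $f$ be the Gaussian density of $(A,\mu)$. Given $v$, the density of $(B,\nu)$ is $(1-\gamma)^{-d/2}f(A,\mu)$, where $A=BR_v^{-1}$ and $\mu=\nu+aAv$. The matrices $A$ and $B$ agree on $v^\perp$. So on $\mathcal F$,
$$\|A-I\|_F^2\ge\|B-I\|_F^2-16\xi^2,\qquad\|\mu\|^2\ge0\ge\|\nu\|^2-16\xi^2.$$
On $\mathcal F$, the conditional density is therefore at most
$$(1-\gamma)^{-d/2}e^{16d}f(B,\nu)\le e^{17d}f(B,\nu).$$

At the cost of a factor $e^{17d}$, we may thus compute the last probability in (10) with $(B,\nu)$ drawn from $f$ independently of $v$. Then $v$ is uniform given $B$, $\nu$ and $\mathcal M(D_0)$. The event in (10) confines $v$ to a ball of radius $2\alpha/|a|=2c$, whose spherical measure is at most $(Cc)^{d-1}$. Hence
$$\Pr[\text{accept}]\le e^{-\Omega(d)}+e^{19d}(Cc)^{d-1}=e^{-\Omega(d)}$$
for small enough $c$. ∎

### 5.2 The Matching Bound

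Any hard $Y$ satisfying the conditions of Theorem 5.1 with $|a|\gg\eta+\sqrt{d/n}$ yields a computational gap. To obtain the full gap, we choose $Y$ with vanishing third cumulant:
$$Y_{\eta,\lambda}=\lambda(N_1-2N_2),\qquad N_1\sim\mathrm{Poisson}(8\eta/9),\quad N_2\sim\mathrm{Poisson}(\eta/9),$$
where $N_1,N_2$ are independent. Then $\Pr[Y_{\eta,\lambda}\ne0]\le\eta$, and the cumulants are
$$\kappa_j=\eta\lambda^j\,\frac{8+(-2)^j}9.$$
In particular, $a=\frac23\eta\lambda$, $\gamma=\frac43\eta\lambda^2$ and $\kappa_3=0$.

**Conjecture 5.2** (Planted vector). *Fix $\zeta\in(0,1)$. Consider any sequence of parameters with $d\to\infty$ and*
$$n\le\mathrm{poly}(d),\qquad1\le\lambda\le d^{1/6},\qquad\eta\lambda^2\le d^{-\zeta},\qquad n\eta^2\lambda^8\le d^{2-\zeta}.$$
*Every polynomial-time test, given the parameters, has advantage $o(1)$ in the planted vector problem for $Y_{\eta,\lambda}$.*

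As $\eta\lambda^2$ approaches 1, the last condition approaches the threshold $n\ll\eta^2d^2$ of [MW21]. In our instances, Gaussian noise accounts for all but $o(1)$ of the variance along $v$. The known lattice algorithms for nearly discrete planted vectors therefore do not apply.

**Theorem 5.3.** *Assume Conjecture 5.2. Fix $\zeta\in(0,1)$, and let $d\to\infty$ with $d/\varepsilon\le n\le\mathrm{poly}(d)$. No polynomial-time $\varepsilon$-DP mechanism has error at most $d^{-\zeta}(\sqrt{d/n}+\psi)$ with probability $2/3$ on every $\mathcal P\in\mathcal G$.*

*Proof.* Let $\alpha_0=\sqrt{d/n}+\eta$. Since $\varepsilon^2n=d^2/(n\eta^2)$, we have $\sqrt{d/n}+\psi\le\alpha_0+\eta\lambda_*$, where
$$\lambda_*=\min\left\{\eta^{-1/2},\ \Big(\frac{d^2}{n\eta^2}\Big)^{1/8}\right\}.$$
After passing to a subsequence, one of two cases always holds.

Suppose first that $\eta\lambda_*\le d^{\zeta/2}\alpha_0$. Then the claimed error is $o(\alpha_0)$. This contradicts the information-theoretic lower bound $\Omega(\alpha_0)$, which holds already for $\Sigma=I$ (see [BKSW19]).

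Otherwise, put $\lambda=d^{-\zeta/4}\lambda_*$. We check the conditions of the conjecture.

- Since $\alpha_0\ge\eta$, we have $\lambda\ge1$.
- Since $\eta\lambda_*\ge\sqrt{d/n}$, we have $\lambda_*^8\le d^2/(n\eta^2)\le d\lambda_*^2$. So $\lambda\le d^{1/6}$.
- By the definition of $\lambda_*$, we have $\eta\lambda^2\le d^{-\zeta/2}$ and $n\eta^2\lambda^8\le d^{2-2\zeta}$.

The claimed error is at most $2d^{-\zeta}\eta\lambda_*=o(a)$, and $a,\gamma\to0$. Theorem 5.1 now gives a polynomial-time test with advantage $2/3-o(1)$, contradicting the conjecture. ∎

### 5.3 Evidence for the Conjecture

**Theorem 5.4.** *Under the parameter conditions of Conjecture 5.2, every polynomial $f$ of degree at most $\Delta=d^{\zeta/10}$ satisfies*
$$|\mathsf E_{\mathrm{planted}}f-\mathsf E_{\mathrm{null}}f|\le o(1)\sqrt{\mathrm{Var}_{\mathrm{null}}f}.$$

*Proof.* Let $h_j$ be the orthonormal Hermite polynomials. Let $z=\langle x_1,v\rangle$ in the planted model, and put $a_j=\mathsf Eh_j(z)$. The Hermite expansion for a hidden direction (see [MW21, Lemma 6.4]) gives
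$$\sup_{\deg f\le\Delta}\frac{(\mathsf E_{\mathrm{planted}}f-\mathsf E_{\mathrm{null}}f)^2}{\mathrm{Var}_{\mathrm{null}}f}=\sum_{1\le j_1+\dots+j_n\le\Delta}\mathsf E\langle v,v'\rangle^{j_1+\dots+j_n}\prod_ia_{j_i}^2,\tag{11}$$
where $v'$ is an independent copy of $v$. The Hermite generating function is
$$\sum_{j\ge0}\frac{a_js^j}{\sqrt{j!}}=\mathsf Ee^{sz-s^2/2}=\exp\Big(\sum_{j\ge4}\frac{\kappa_js^j}{j!}\Big).$$
Thus $a_1=a_2=a_3=0$. On the complex circle $|s|=1/\lambda$, the right side is $1+O(\eta)$. Cauchy's estimate gives $a_j^2\lesssim\eta^2j!\,\lambda^{2j}$ for $j\ge4$.

Also, $0\le\mathsf E\langle v,v'\rangle^j\le(\Delta/d)^{j/2}$ for $j\le\Delta$. Since $\Delta^{3/2}\lambda^2/\sqrt d=o(1)$, the sum in (11) is at most
$$\Big(1+C\eta^2\sum_{j\ge4}\big(\Delta^{3/2}\lambda^2/\sqrt d\big)^j\Big)^n-1\le\exp\left(\frac{Cn\eta^2\lambda^8\Delta^6}{d^2}\right)-1=o(1).\qquad∎$$
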